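# Lipschitz and Hölder behavior of nondegenerate convex semi-infinite programs under $C^s$ perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider smooth convex semi-infinite programs in $\mathbb R^n$, indexed by a $d$-dimensional cube, at a nondegenerate solution with $k\ge1$ interior active indices. The constraint gradients satisfy a rank condition. The objective is perturbed linearly, and the right-hand side is perturbed in the Hölder space $C^s$. Put $m=n-k$. We prove that the inverse of the optimal set mapping is metrically regular in exactly three cases: $m=0$; $s\ge2$; or $d=m=1$ and $s\ge1$, with a positive reduced Hessian. When the reduced Hessian is positive definite, $m\ge1$ and $s<2$, the best local Hölder exponent of the solution is $\min\{1,m/(2m-s)\}$ for $d=1$ and $1/2$ for $d\ge2$. We also find the exact exponent for linear programs.

**Keywords** Convex semi-infinite programming · Metric regularity · Optimal set · Hölder exponent

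**Mathematics Subject Classification** 90C34 · 49J53 · 90C25 · 90C31

## 1 Introduction

This paper asks how far the Lipschitz theory of convex semi-infinite optimization can be extended by requiring the perturbations to be smoother. The model is the canonically perturbed program, in $\mathbb R^n$,

$$P(c,b):\quad \operatorname{Inf}\ f(x)+\langle c,x\rangle\quad\text{s.t. } g(t,x)\le b(t),\quad t\in T, \tag{1}$$

where $f$ and the functions $g(t,\cdot)$ are convex. We take $T=[-1,1]^d$ and assume that $f$ and $g$ are of class $C^\infty$. The optimal set of $P(c,b)$ is denoted by $\mathcal F^*(c,b)$.

For $s\ge0$, let $C^s$ be the Hölder space on $T$, with norm $\|\cdot\|_s$. We give $\mathbb R^n\times C^s$ the norm $\|(c,b)\|_s:=\max\{\|c\|,\|b\|_s\}$ and set

$$\mathcal G_s^*(x):=\{(c,b)\in\mathbb R^n\times C^s\mid x\in\mathcal F^*(c,b)\}.$$

This mapping is *metrically regular* at a point $(\bar x,(\bar c,\bar b))$ of its graph if there is $\kappa$ such that

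$$\operatorname{dist}(x,\mathcal F^*(c,b))\le\kappa\operatorname{dist}((c,b),\mathcal G_s^*(x)) \tag{2}$$

for all $x$ near $\bar x$ and all $(c,b)$ near $(\bar c,\bar b)$ in $\mathbb R^n\times C^s$. In particular, (2) holds if $\mathcal F^*$ is single-valued and Lipschitz continuous near $(\bar c,\bar b)$ in that space (see [12]).

For $s=0$, Cánovas, Hantoute, López and Parra [3,4] studied the best constant in (2), for programs where this inequality holds. That requirement is demanding. At a nondegenerate solution with $k$ active indices, the sufficient condition of Cánovas, Klatte, López and Parra [5], which extends that of Nürnberger [15], amounts to $k=n$. For linear programs it is also necessary. At $s=2$, by contrast, the reduction approach gives Lipschitz stability for every $k$; see Hettich and Jongen [9], Klatte [11] and [2, Sect. 5.4].

We determine what happens in between. We assume nondegeneracy, interior active indices and a rank condition, stated as (A1)–(A4) in Sect. 2, and put $m:=n-k$. If $m\ge1$, then **no norm $\|\cdot\|_s$ with $s<2$ restores metric regularity, with exactly one exception**. The exception is $d=m=1$ and $s\ge1$, with a positive reduced Hessian of the Lagrangian.

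For two classes of programs we also obtain the best local Hölder exponent of $\mathcal F^*$ on $\mathbb R^n\times C^s$. Under the same assumptions, and for $m\ge1$, it is as follows, where $0$ means that no positive exponent is valid.

| Program | $d=1$ | $d\ge2$ |
|---|---|---|
| positive definite reduced Hessian, $0\le s<2$ | $\min\{1,\frac{m}{2m-s}\}$ | $\frac12$ |
| linear, $1<s<2$ | $\frac{s-1}{\max\{1,\ s-s/m\}}$ | $\frac{s-1}{s}$ |
| linear, $0\le s\le1$ | $0$ | $0$ |

The positive results for $m=0$ and for $s\ge2$ are known, and we include their short proofs for completeness. The estimate of order $1/2$ under strong convexity is also classical (see Daniel [6] and [2, Sect. 4.4]). Shapiro [17], Gfrerer and Klatte [7], and Kruger, López, Yang and Zhu [13] give Lipschitz or Hölder estimates that compare a perturbed solution with the nominal one. Here, as in (2), both parameters vary. Failure of Lipschitz continuity through nearly dependent gradients goes back to an example of Robinson [16]; see Benko and Rockafellar [1] for a recent discussion of non-Lipschitz behavior under second-order conditions. To our knowledge, the classification and the dependence of the exponent on $s$, $m$ and $d$ are new. The construction for $d\ge2$ uses the exchange argument of Mairhuber's theorem [14].

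The paper is organized as follows. Section 2 contains the assumptions and auxiliary results. Section 3 bounds the displacement of the solution from above. Section 4 constructs perturbations that bound it from below. Section 5 combines the two in the main theorems.

## 2 Preliminaries

Finite-dimensional spaces carry the Euclidean norm, and $B_\rho(t)$ is an open ball. The norm $\|b\|_s$ is the largest supremum norm of the derivatives of order at most $\lfloor s\rfloor$. If $s$ is not an integer, we add the Hölder seminorms of exponent $s-\lfloor s\rfloor$ of the derivatives of order $\lfloor s\rfloor$. The letter $K$ denotes constants that may change from line to line.

Fix $\bar x,\bar c\in\mathbb R^n$ and $\bar b\in C^\infty(T)$, and write

$$a(t,x):=\nabla_xg(t,x),\qquad a(t):=a(t,\bar x),\qquad \bar u:=\bar b-g(\cdot,\bar x).$$

The following four assumptions hold throughout.

**(A1)** The function $\bar u$ is nonnegative and has exactly $k\ge1$ zeros $\bar t_1,\dots,\bar t_k$. They are interior to $T$, and each $Q_i:=\nabla^2\bar u(\bar t_i)$ is positive definite.

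**(A2)** The vectors $a(\bar t_i)$ are linearly independent, and $\nabla f(\bar x)+\bar c+\sum_i\bar\lambda_ia(\bar t_i)=0$ with all $\bar\lambda_i>0$.

Let $Z:=\{a(\bar t_1),\dots,a(\bar t_k)\}^\perp$, so that $\dim Z=m$. Put

$$H:=\nabla^2f(\bar x)+\sum_i\bar\lambda_i\nabla_x^2g(\bar t_i,\bar x),\qquad J_iz:=\nabla_t\langle a(t),z\rangle\big|_{t=\bar t_i}.$$

By convexity, $H$ is positive semidefinite.

**(A3)** $\langle Hz,z\rangle+\sum_i\bar\lambda_i\langle Q_i^{-1}J_iz,J_iz\rangle>0$ for all $z\in Z\setminus\{0\}$.

These are the usual nondegeneracy conditions of the reduction approach. The last assumption is the rank condition.

**(A4)** If $d=1$, the vectors $a^{(l)}(\bar t_i)$, $0\le l<n_i$, $1\le i\le k$, are linearly independent whenever $n_1,\dots,n_k$ are positive integers with sum $n$. If $d\ge2$, the set $a(U)$ spans $\mathbb R^n$ for every neighborhood $U\subset T$ of $\{\bar t_1,\dots,\bar t_k\}$.

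For $d=1$, (A4) holds for $a(t)=(1,t,\dots,t^{n-1})$, and more generally for every extended Chebyshev system. For $d\ge2$, it holds whenever the components of $a$ are linearly independent analytic functions.

The two classes in the table are:

- **(SC)** $H$ is positive definite on $Z$;
- **(L)** $f=0$ and $g(t,x)=\langle a(t),x\rangle$.

It is useful to measure neighborhoods and increments in different norms. Let $V_r(\varepsilon)$ be the open ball of radius $\varepsilon$ around $(\bar c,\bar b)$ in $\mathbb R^n\times C^r$.

**Definition 1** Let $r,s\ge0$ and $0<\alpha\le1$. We call $\mathcal F^*$ *$(r,s)$-stable of order $\alpha$* if there are $\varepsilon,\kappa>0$ such that $\mathcal F^*(c,b)$ is a singleton $\{x(c,b)\}$ on $V_r(\varepsilon)$, and

$$\|x(c',b')-x(c,b)\|\le\kappa\|(c'-c,b'-b)\|_s^\alpha$$

for all $(c,b),(c',b')\in V_r(\varepsilon)$ with $b'-b\in C^s$. We write $\alpha(r,s)$ for the supremum of these orders, and set it to $0$ if there are none.

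The table lists $\alpha(s,s)$.

A *multiplier* at a feasible point $x$ of $P(c,b)$ is a finitely supported measure $\lambda\ge0$, carried by $\{t\mid g(t,x)=b(t)\}$, such that

$$\nabla f(x)+c+\int a(t,x)\,d\lambda=0. \tag{3}$$

The point $x$ then minimizes the convex function

$$L(y):=f(y)+\langle c,y\rangle+\int(g(t,y)-b(t))\,d\lambda.$$

**Lemma 1** (i) *A feasible point with a multiplier is optimal. Under the Slater condition, every optimal point has a multiplier.*

(ii) *Suppose that $x$ has a multiplier $\lambda$ and that $x+z$ is optimal. Then $\langle\nabla^2L(x)z,z\rangle=0$, and $\langle a(t,x),z\rangle=0$ on $\operatorname{supp}\lambda$. If $b\in C^1$, then also $\nabla_t\langle a(t,x),z\rangle=0$ on $\operatorname{supp}\lambda\cap\operatorname{int}T$.*

*Proof* Part (i) is the Karush–Kuhn–Tucker theorem; see [3, Lemma 1].

For (ii), all points $x+\tau z$ with $0\le\tau\le1$ are optimal, so $L(x+\tau z)\le L(x)$. Hence $L$ is constant on this segment, and $g(t,x+\tau z)=b(t)$ for $t\in\operatorname{supp}\lambda$. Such a $t$ minimizes $b-g(\cdot,x+\tau z)$. If it is interior and $b\in C^1$, then $\nabla_tg(t,x+\tau z)=\nabla b(t)$. Differentiating in $\tau$ gives the assertions. □

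**Lemma 2** *Let $(c^\nu,b^\nu)\to(\bar c,\bar b)$ in $\mathbb R^n\times C^0$. For large $\nu$, the problem $P(c^\nu,b^\nu)$ is solvable and satisfies the Slater condition. For any solutions $x^\nu$ with multipliers $\lambda^\nu$, we have $x^\nu\to\bar x$, the supports of $\lambda^\nu$ converge to $\{\bar t_1,\dots,\bar t_k\}$ in the Hausdorff distance, and*

$$\int v^\nu d\lambda^\nu\to\sum_i\bar\lambda_iv(\bar t_i)\quad\text{whenever }v^\nu\to v\text{ in }C^0.$$

*Proof* Lemma 1 and (A3) give $\mathcal F^*(\bar c,\bar b)=\{\bar x\}$. Choose $e$ with $\langle a(\bar t_i),e\rangle=-1$ for all $i$. Near the active indices we have $\langle a(t),e\rangle\le-1/2$, and elsewhere $\bar u$ is bounded away from zero. Thus, for each small $\tau>0$, the point $\bar x+\tau e$ is a Slater point for $\bar b$, and eventually for $b^\nu$.

Add the constraint $\|x-\bar x\|\le1$ to $P(c^\nu,b^\nu)$. Comparison with the points $\bar x+\tau e$ shows that every cluster point of solutions of these truncated problems solves $P(\bar c,\bar b)$. Their optimal sets therefore shrink to $\bar x$. By convexity, they eventually equal $\mathcal F^*(c^\nu,b^\nu)$.

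Since $b^\nu-g(\cdot,x^\nu)\to\bar u$ uniformly, the supports eventually lie in any given neighborhood of the active set. Multiplying (3) by $e$ shows that the masses $\lambda^\nu(T)$ are bounded. By (3) and linear independence, the mass near $\bar t_i$ tends to $\bar\lambda_i>0$. The remaining assertions follow. □

**Lemma 3** *Let $d=1$, and let $n_1,\dots,n_k$ be positive integers with sum at most $n$. Suppose that $x\to\bar x$ and $\tau_{ij}\to\bar t_i$ for $1\le j\le n_i$, with repeated nodes allowed. Then the divided differences*

$$a(\cdot,x)[\tau_{i1},\dots,\tau_{il}],\qquad 1\le l\le n_i,\quad 1\le i\le k, \tag{4}$$

*converge to the linearly independent vectors $a^{(l-1)}(\bar t_i)/(l-1)!$. If the nodes are distinct, the vectors $a(\tau_{ij},x)$ are eventually linearly independent.*

*Proof* Apply the mean value formula for divided differences to each component, and use (A4). For distinct nodes, the vectors (4) and the vectors $a(\tau_{ij},x)$ have the same span. □

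We need two standard tools from analysis. The first is an inequality of Glaeser type [8]. Let $1<r<2$, $p=r/(r-1)$ and $0\le v\in C^r$. Then

$$\|\nabla v(t)\|^p\le Kv(t),\qquad t\in\operatorname{int}T, \tag{5}$$

where $K$ depends only on $r$, $d$, an upper bound for $\|v\|_r$, and a positive lower bound for $\operatorname{dist}(t,\partial T)$. Indeed, a step of length $\ell$ against the gradient gives $0\le v(t)-\ell\|\nabla v(t)\|+K_1\ell^r$. Take $\ell^{r-1}=\|\nabla v(t)\|/(2K_1)$, with $K_1$ large enough for the step to stay in $T$.

The second tool is a family of linear smoothing operators $S_\theta:C^0\to C^\infty(T)$, $0<\theta\le1$, needed only for $d=1$. For $0\le r\le2$ and $0\le s\le m$, they satisfy

$$\|S_\theta\varphi\|_r\le K\|\varphi\|_r,\qquad \|S_\theta\varphi\|_m\le K\theta^{s-m}\|\varphi\|_s,\qquad \|\varphi-S_\theta\varphi\|_0\le K\theta^s\|\varphi\|_s. \tag{6}$$

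They are obtained by extending $\varphi$ to $\mathbb R$ and convolving, at scale $\theta$, with a kernel having enough vanishing moments; see [10, Appendix A].

## 3 Stability of $\mathcal F^*$

Each estimate in this section has the form $\|x'-x\|\le K\Delta$. It is asserted for some $\varepsilon,K>0$, for all $(c,b),(c',b')\in V_r(\varepsilon)$, and for all $x\in\mathcal F^*(c,b)$ and $x'\in\mathcal F^*(c',b')$.

The proofs share a starting point. If such an estimate fails, there are two sequences of parameters converging to $(\bar c,\bar b)$ in $\mathbb R^n\times C^r$, with solutions $x\ne x'$ and multipliers $\lambda,\lambda'$, such that

$$h:=\|x'-x\|\to0,\qquad \Delta=o(h),\qquad (x'-x)/h\to z,\qquad\|z\|=1.$$

We omit the sequence index and pass to subsequences when needed. Put

$$\varphi:=b'-b,\quad \psi:=g(\cdot,x')-g(\cdot,x),\quad u:=b-g(\cdot,x),\quad u':=b'-g(\cdot,x').$$

Then $u-u'=\psi-\varphi$, and $\psi/h\to\bar w:=\langle a(\cdot),z\rangle$ in every $C^l$. Feasibility gives

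$$\psi-\varphi\le0\ \text{ on }\operatorname{supp}\lambda,\qquad \psi-\varphi\ge0\ \text{ on }\operatorname{supp}\lambda'. \tag{7}$$

Each $\bar t_i$ is a limit of points of both supports. Therefore

$$\|\varphi\|_0=o(h)\ \Longrightarrow\ z\in Z. \tag{8}$$

Finally, subtracting the two equations (3) and using Lemma 2 gives

$$hHz+o(h)+c'-c=\int a(t,x)\,d(\lambda-\lambda'). \tag{9}$$

In case (L), the left-hand side is exactly $c'-c$.

We begin with the two known Lipschitz estimates.

**Proposition 1** (i) *If $m=0$, then $\|x'-x\|\le K\|(c'-c,b'-b)\|_0$ on some $V_0(\varepsilon)$.*

(ii) *For any $m$, $\|x'-x\|\le K\|(c'-c,b'-b)\|_1$ on some $V_2(\varepsilon)$.*

*Proof* Part (i) follows from (8), since $Z=\{0\}$.

In (ii) we again have $z\in Z$. The functions $u$ and $u'$ are eventually strictly convex on a fixed ball around $\bar t_i$. Thus $\lambda$ and $\lambda'$ each have one support point there, say $t_i$ and $t_i'$. Since $\nabla u(t_i)=0=\nabla u'(t_i')$,

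$$(Q_i+o(1))(t_i'-t_i)=\nabla u(t_i')=\nabla(\psi-\varphi)(t_i')=hJ_iz+o(h).$$

Let $y$ be the projection of $z$ onto $\{a(t_1,x),\dots,a(t_k,x)\}^\perp$, so that $y\to z$. Multiplying (9) by $y/h$ and passing to the limit gives

$$\langle Hz,z\rangle=-\sum_i\bar\lambda_i\langle Q_i^{-1}J_iz,J_iz\rangle.$$

This contradicts (A3). □

In the rest of this section we assume that

$$\text{either (SC) holds, } 0\le r<2,\ p=2;\quad\text{or (L) holds, } 1<r<2,\ p=\tfrac r{r-1}. \tag{10}$$

**Proposition 2** *Under* (10), *on some $V_r(\varepsilon)$ we have*

$$\|x'-x\|\le K\big(\|c'-c\|^{1/(p-1)}+\|b'-b\|_0^{1/p}\big).$$

*In particular, $\mathcal F^*$ is single-valued on some $V_r(\varepsilon)$.*

*Proof* Otherwise $\|c'-c\|=o(h^{p-1})$ and $\|\varphi\|_0=o(h^p)$, so $z\in Z$. Let $L$ and $L'$ be the Lagrangians of the two problems. The numbers $D:=L(x')-L(x)$ and $D':=L'(x)-L'(x')$ are nonnegative, and

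$$D+D'=\langle c-c',x'-x\rangle+\int\psi\,d(\lambda-\lambda').$$

We have $\psi=\varphi-u'$ on $\operatorname{supp}\lambda$ and $\psi\ge\varphi$ on $\operatorname{supp}\lambda'$. Hence

$$D+\int u'\,d\lambda\le h\|c'-c\|+K\|\varphi\|_0=o(h^p). \tag{11}$$

In case (SC), Taylor's formula gives $D=\frac12h^2\langle Hz,z\rangle+o(h^2)$, which contradicts (11).

In case (L), we have $\nabla u=0$ on $\operatorname{supp}\lambda$, so $\nabla\psi=\nabla\varphi-\nabla u'$ there. The functions $u'$ and $\varphi+\|\varphi\|_0$ are nonnegative and bounded in $C^r$. Applying (5) to both yields

$$\int\|\nabla\psi\|^p\,d\lambda\le K\Big(\int u'\,d\lambda+\|\varphi\|_0\Big)=o(h^p).$$

Dividing by $h^p$, we obtain $\sum_i\bar\lambda_i\|J_iz\|^p=0$. Since $H=0$, this contradicts (A3). □

The next estimate is special to one-dimensional index sets. It requires $m$ derivatives of the increment, but not of the right-hand sides themselves.

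**Proposition 3** *Assume* (10), *$d=1$ and $m\ge1$. On some $V_r(\varepsilon)$ we have*

$$\|x'-x\|\le K\|b'-b\|_m\qquad\text{whenever } c'=c\text{ and }b'-b\in C^m.$$

*Proof* Otherwise $z\in Z$, and $w:=(\psi-\varphi)/h\to\bar w$ in $C^m$. We construct vectors $y\to z$ for which $\langle a(\cdot,x),y\rangle$ has the sign properties (7).

*Step 1: the zeros of $w$.* Let $n_i\ge1$ be the order of the zero of $\bar w$ at $\bar t_i$. Since $z\ne0$, (A4) gives $\sum_in_i\le n-1$. In particular $n_i\le m$.

Choose disjoint compact intervals $I_i\subset\operatorname{int}T$, centered at $\bar t_i$, on which $\bar w^{(n_i)}$ has a constant sign $\varsigma_i\in\{-1,1\}$. Then $\bar t_i$ is the only zero of $\bar w$ in $I_i$. Eventually $w^{(n_i)}$ also has sign $\varsigma_i$ on $I_i$. Moreover, $w$ has sign $\varsigma_i$ at the right endpoint and $(-1)^{n_i}\varsigma_i$ at the left endpoint.

By Rolle's theorem, $w$ has finitely many zeros in $I_i$. List each zero once if $w$ changes sign there, and twice otherwise. The derivative vanishes at zeros of the second kind, so Rolle's theorem bounds the length of the list by $n_i$. The endpoint signs show that this length has the parity of $n_i$.

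Add an even number of copies of $\bar t_i$ to obtain nodes $\tau_{i1},\dots,\tau_{in_i}$. They all converge to $\bar t_i$. The polynomial

$$\Pi_i(t):=\varsigma_i\prod_{j=1}^{n_i}(t-\tau_{ij})$$

vanishes at every zero of $w$ in $I_i$, and $w\Pi_i\ge0$ on $I_i$. By (7), $\Pi_i\le0$ on $I_i\cap\operatorname{supp}\lambda$ and $\Pi_i\ge0$ on $I_i\cap\operatorname{supp}\lambda'$.

*Step 2: the vector $y$.* Let $y$ be the projection of $z$ onto the orthogonal complement of the vectors (4). Their limits are linearly independent and orthogonal to $z$, so $y\to z$. Hence $v:=\langle a(\cdot,x),y\rangle\to\bar w$ in $C^m$.

For $t\in I_i$, Newton's interpolation formula gives

$$v(t)=\frac{v^{(n_i)}(\xi)}{n_i!}\prod_{j=1}^{n_i}(t-\tau_{ij})\quad\text{for some }\xi\in I_i.$$

Thus $v(t)$ is eventually a positive multiple of $\Pi_i(t)$ throughout $I_i$. Both supports eventually lie in $\bigcup_iI_i$. Therefore $v\le0$ on $\operatorname{supp}\lambda$ and $v\ge0$ on $\operatorname{supp}\lambda'$.

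*Step 3: the contradiction.* Multiplying (9) by $y$ gives

$$h\langle Hz,z\rangle+o(h)=\int v\,d\lambda-\int v\,d\lambda'\le0.$$

This is impossible in case (SC).

In case (L), the left-hand side is exactly zero. So $v$ vanishes on both supports, which must therefore consist of nodes $\tau_{ij}$. By Lemma 3, the values of $a$ at the distinct nodes are linearly independent. Equation (9) now forces $\lambda=\lambda'$.

The nonnegative $C^1$ functions $u$ and $u'$ vanish on the common support, and so do their derivatives. Thus the derivative of $w=(u-u')/h$ vanishes there. In the limit, $J_iz=0$ for all $i$, contradicting (A3). □

## 4 Instability of $\mathcal F^*$

The proof of [3, Thm. 2] uses a Urysohn function to modify the right-hand side near finitely many indices. In $C^0$, the width $\theta$ of such a modification does not affect its norm. In $C^s$, it contributes a factor $\theta^{-s}$. We weigh this factor against the conditioning of the active gradients.

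Fix $r\in[0,2)$ and $\varepsilon>0$. Fix also $p\ge2$ such that $q:=p/(p-1)\ge r$, and note that $(p-1)(q-1)=1$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, supported in $B_1(0)$, and equal to $1$ on the closed ball of radius $1/2$.

We first create parameters with prescribed active indices. Take $\rho\le1/2$ so small that the closed balls of radius $2\rho$ around the $\bar t_i$ are disjoint and interior to $T$. The function

$$u_\rho(t):=\bar u(t)\Big(1-\sum_i\chi\Big(\frac{t-\bar t_i}{2\rho}\Big)\Big)$$

is nonnegative and vanishes on each $B_\rho(\bar t_i)$. Since $\bar u$ and $\nabla\bar u$ vanish at $\bar t_i$, rescaling gives $\|u_\rho-\bar u\|_r\le K\rho^{2-r}$.

A *configuration* is a set $E=\{t_j\}\subset\bigcup_iB_\rho(\bar t_i)$ of at most $n$ points that meets each of these balls. Put $\ell(t):=\operatorname{dist}(t,E)$ and

$$\omega_E(t):=\Big(\sum_j\|t-t_j\|^{-2}\Big)^{-q/2},$$

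with value zero on $E$. Outside $E$, direct computation gives

$$n^{-1}\ell^q\le\omega_E\le\ell^q,\qquad \|\nabla\omega_E\|\le K\ell^{q-1},\qquad \|\nabla^2\omega_E\|\le K\ell^{q-2},$$

with $K$ independent of $E$. Thus $\omega_E\in C^1$, and

$$\|\nabla\omega_E(t)-\nabla\omega_E(t')\|\le K\|t-t'\|^{q-1}.$$

To see this, use the Hessian bound when $\|t-t'\|\le\ell(t)/2$, and the gradient bound otherwise. Since $r\le q$ and $r<2$, it follows that $\|\omega_E\|_r\le K$.

Divide the mass $\bar\lambda_i$ equally among the points of $E\cap B_\rho(\bar t_i)$. This gives weights $\mu_j\ge\mu_0:=\min_i\bar\lambda_i/n$. For $\beta>0$, define

$$u_E:=u_\rho+\beta\omega_E,\qquad b_E:=g(\cdot,\bar x)+u_E,\qquad c_E:=-\nabla f(\bar x)-\sum_j\mu_ja(t_j).$$

Then $\bar x\in\mathcal F^*(c_E,b_E)$ by Lemma 1. Moreover, $\|c_E-\bar c\|\le K\rho$ and $\|b_E-\bar b\|_r\le K(\rho^{2-r}+\beta)$.

We now fix $\rho$ and $\beta$ so that $(c_E,b_E)\in V_r(\varepsilon/2)$ for every configuration. Constants may henceforth depend on $\varepsilon$, $\rho$ and $\beta$, but not on $E$.

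**Lemma 4** *There is $\eta_0\in(0,1]$ with the following property. Let $E$ be a configuration whose points are at least $\theta\in(0,1]$ apart. Let $\|x'-\bar x\|=h$, and put $\psi:=g(\cdot,x')-g(\cdot,\bar x)$ and $M:=\max_j|\psi(t_j)|$. Suppose that*

$$h^{p-1}\le\eta_0\theta,\qquad M\le\eta_0\theta^q. \tag{12}$$

*Then there are $\varphi\in C^\infty(T)$ and points $t_j'\in T$ such that $x'$ is feasible for $b_E+\varphi$, each $t_j'$ is active at $x'$, and*

$$\|t_j'-t_j\|\le Kh^{p-1},\qquad \|\varphi\|_r<\varepsilon/2,\qquad \|\varphi\|_s\le K_s(M+h^p)\theta^{-s}\quad(s\ge0). \tag{13}$$

*Proof* By (12) we have $h\le1$, so $\psi$ is $Kh$-Lipschitz on $T$. Let $t_j'$ minimize $u_E-\psi$ over $\{t\in T\mid\|t-t_j\|\le\theta/2\}$, and let $\zeta_j$ be the minimum value. On this set $\ell(t)=\|t-t_j\|$. Comparison with $t_j$ gives

$$\frac\beta n\|t_j'-t_j\|^q\le u_E(t_j')\le\psi(t_j')-\psi(t_j)\le Kh\|t_j'-t_j\|.$$

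Therefore $\|t_j'-t_j\|\le Kh^{p-1}$ and $|\zeta_j|\le M+Kh^p$. For small $\eta_0$, we also have $\|t_j'-t_j\|\le\theta/4$. Set

$$\varphi(t):=-\sum_j\zeta_j\,\chi\big(2(t-t_j)/\theta\big).$$

The summands have disjoint supports, and rescaling gives the last bound in (13). By (12), $h^p=(h^{p-1})^q\le\eta_0\theta^q$. Hence $\|\varphi\|_r\le K\eta_0\theta^{q-r}<\varepsilon/2$ for small $\eta_0$.

It remains to examine the new slack, $u_E-\psi+\varphi$. Where $\|t-t_j\|\le\theta/4$, it equals $u_E-\psi-\zeta_j$. It is therefore nonnegative there and vanishes at $t_j'$. Where $\ell\ge\theta/4$, we have $h\le(4\eta_0\ell)^{q-1}$, and so

$$u_E-\psi+\varphi\ge\frac\beta n\ell^q-Kh\ell-2M-Kh^p\ge\Big(\frac\beta n-K\eta_0^{q-1}\Big)\ell^q.$$

This is nonnegative for small $\eta_0$. □

Define

$$\gamma(s):=\min\{s/m,1\}\ \text{ if }d=1,\qquad\gamma(s):=0\ \text{ if }d\ge2. \tag{14}$$

**Proposition 4** *Let $m\ge1$, and suppose that $p=2$ or that* (L) *holds. Let $s\ge0$, with $s\le m$ if $d=1$. There is $K$ such that, for arbitrarily small $h>0$, one can find $(c,b),(c,b')\in V_r(\varepsilon)$ and $x'\in\mathcal F^*(c,b')$ with $b'-b\in C^\infty(T)$ and*

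$$\mathcal F^*(c,b)=\{\bar x\},\qquad\|x'-\bar x\|=h,\qquad\|b'-b\|_s\le Kh^{p-(p-1)\gamma(s)}.$$

*Proof* *Step 1: moving the solution.* Let $E$ be a configuration of $n$ points such that the matrix $A$ with columns $a(t_j)$ is invertible. By Lemma 1(ii), $\mathcal F^*(c_E,b_E)=\{\bar x\}$.

Let $\sigma>0$ be the least singular value of $A$, and let $\theta$ be the least distance between points of $E$. Two points lie in the same ball, so $\theta\le1$. Subtracting the columns of a closest pair shows that $\sigma\le K\theta$.

Choose a unit vector $z$ with $\|A^\top z\|=\sigma$. For a small $\eta\in(0,1]$, define $h$ and $x'$ by

$$h^{p-1}=\eta\sigma,\qquad x':=\bar x+hz.$$

Then $M\le h\sigma+Kh^2$. The last term is absent in case (L), and it equals $K\eta h\sigma$ if $p=2$. In both cases,

$$M+h^p\le Kh\sigma\le K\eta^{q-1}\theta^q.$$

Thus (12) holds for small $\eta$, uniformly in $E$. Lemma 4 supplies $\varphi$ and $t_j'$ with

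$$\|\varphi\|_s\le Kh\sigma\theta^{-s}. \tag{15}$$

Let $A'$ have columns $a(t_j',x')$. We claim that

$$\|A'-A\|+\|\nabla f(x')-\nabla f(\bar x)\|\le K\eta\sigma.$$

Indeed, $\|t_j'-t_j\|\le K\eta\sigma$. If $p=2$, then $h=\eta\sigma$, while in case (L) the gradients do not depend on $x$.

For small $\eta$, the least singular value of $A'$ is therefore at least $\sigma/2$. The solution $\mu'$ of $A'\mu'=-\nabla f(x')-c_E$ satisfies

$$A'(\mu'-\mu)=\nabla f(\bar x)-\nabla f(x')+(A-A')\mu,$$

so $\|\mu'-\mu\|\le K\eta$. Fix $\eta$, independently of $E$, so that this is also less than $\mu_0$. All components of $\mu'$ are then positive, and Lemma 1 gives $x'\in\mathcal F^*(c_E,b_E+\varphi)$. We take $(c,b):=(c_E,b_E)$ and $b':=b_E+\varphi$.

*Step 2: configurations for $d=1$.* For $\theta\downarrow0$, take

$$E:=\{\bar t_1,\bar t_1+\theta,\dots,\bar t_1+m\theta\}\cup\{\bar t_2,\dots,\bar t_k\}.$$

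Lemma 3 gives $\sigma>0$ for small $\theta$. The $m$th forward difference of $a$ at $\bar t_1$ is $O(\theta^m)$. It is a combination of columns of $A$ with fixed nonzero coefficients, so $\sigma\le K\theta^m$. Hence $h\to0$, and (15) yields

$$\|\varphi\|_s\le Kh\sigma^{1-s/m}\le Kh^{p-(p-1)s/m}.$$

*Step 3: configurations for $d\ge2$.* By (A4), the set $\{\bar t_1,\dots,\bar t_k\}$ can be completed to a configuration of $n$ points with $\det A\ne0$. Two of these points lie in the same ball.

A ball in $\mathbb R^d$ remains path connected after finitely many points are removed. Moving one point at a time, we can therefore exchange these two points continuously inside their ball, while all $n$ points remain distinct. The exchange reverses the sign of $\det A$.

Take configurations just before the first zero of the determinant. Along them $\sigma>0$ and $\sigma\to0$. By compactness of the path, $\theta$ stays bounded away from zero. Hence $h\to0$, and (15) gives $\|\varphi\|_s\le Kh\sigma\le Kh^p$. □

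When (SC) fails, perturbing the objective gives a second obstruction.

**Proposition 5** *Suppose that* (SC) *fails. Let $1<r<2$, $p=r/(r-1)$ and $s\ge0$. There is $K$ such that, for all small $h>0$, one can find $(c,b),(c',b')\in V_r(\varepsilon)$ and $x'\in\mathcal F^*(c',b')$ with $b'-b\in C^\infty(T)$ and*

$$\mathcal F^*(c,b)=\{\bar x\},\qquad\|x'-\bar x\|=h,\qquad\|(c'-c,b'-b)\|_s\le K(h^{p-1}+h^2).$$

*In case* (L), *the term $h^2$ can be omitted.*

*Proof* Since $H$ is positive semidefinite, there is a unit vector $z\in Z$ with $Hz=0$. Take $E=\{\bar t_1,\dots,\bar t_k\}$ and $(c,b):=(c_E,b_E)$. Then $c=\bar c$ and $b\in C^1$. Lemma 1(ii) and (A3) give $\mathcal F^*(c,b)=\{\bar x\}$.

For $x':=\bar x+hz$ we have $M\le Kh^2$, and $M=0$ in case (L). For small $h$, Lemma 4 applies with a fixed $\theta$. Put

$$b':=b+\varphi,\qquad c':=-\nabla f(x')-\sum_i\bar\lambda_ia(t_i',x').$$

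Then $x'\in\mathcal F^*(c',b')$, and $\|b'-b\|_s\le K(M+h^p)$. Moreover,

$$c'-c=-hHz+O(h^2)+O(h^{p-1}),$$

where the $O(h^2)$ term is absent in case (L). Since $Hz=0$, the estimate follows, and $(c',b')\in V_r(\varepsilon)$ for small $h$. □

## 5 Hölder exponent of $\mathcal F^*$ and regularity of $\mathcal G_s^*$

We first show that the bounds of Sects. 3 and 4 match.

**Theorem 1** *Assume* (A1)–(A4) *and $m\ge1$. Let $s\ge0$, and let $\gamma(s)$ be given by* (14).

(i) *If* (SC) *holds and $0\le r<2$, then*

$$\alpha(r,s)=\frac1{2-\gamma(s)}.$$

(ii) *If* (L) *holds and $1<r<2$, then*

$$\alpha(r,s)=\frac{r-1}{\max\{1,\ r-\gamma(s)\}}.$$

(iii) *If* (L) *holds and $0\le r\le1$, then $\alpha(r,s)=0$.*

*In* (i) *and* (ii), *the supremum defining $\alpha(r,s)$ is attained.*

*Proof* With $p$ as in (10), the value claimed in (i) and (ii) is

$$\alpha_*:=\frac1{\max\{p-1,\ p-(p-1)\gamma(s)\}}.$$

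*Step 1: no larger order is possible.* Suppose that $\mathcal F^*$ is $(r,s)$-stable of order $\alpha$. Applying Definition 1 to the pairs of Proposition 4 and letting $h\to0$ gives $1/\alpha\ge p-(p-1)\gamma(s)$. In the case not covered there, namely $d=1$ and $s>m$, this inequality just says that $\alpha\le1$.

The inequality $1/\alpha\ge p-1$ is trivial in case (SC), and follows from Proposition 5 in case (L). Hence $\alpha\le\alpha_*$.

*Step 2: the order $\alpha_*$ holds.* Take two parameters in $V_r(\varepsilon)$, with $\varepsilon$ small and $\varphi:=b'-b\in C^s$. Put $\delta:=\|(c'-c,\varphi)\|_s$. The solutions are unique by Proposition 2 and uniformly bounded by Lemma 2. We may thus assume that $0<\delta\le1$.

If $d\ge2$, then $\alpha_*=1/p$, and Proposition 2 gives the result.

If $d=1$ and $s\ge m$, pass through the parameter $(c,b')$. Propositions 3 and 2 bound the displacement by $K(\delta+\delta^{1/(p-1)})\le K\delta^{\alpha_*}$.

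If $d=1$ and $s<m$, pass through $(c,b+S_\theta\varphi)$. By (6), this parameter belongs to $V_r(K\varepsilon)$ for every $\theta\in(0,1]$. For small $\varepsilon$, Propositions 3 and 2 therefore apply, and (6) gives

$$\|x(c',b')-x(c,b)\|\le K\Big(\delta\theta^{s-m}+(\delta\theta^s)^{1/p}+\delta^{1/(p-1)}\Big).$$

Choose $\theta\in(0,1]$ with $\theta^{pm-(p-1)s}=\delta^{p-1}$. The first two terms then both equal $\delta^{m/(pm-(p-1)s)}$, so the right-hand side is at most $K\delta^{\alpha_*}$. This proves (i) and (ii).

*Step 3: assertion* (iii). For $r\le1<r'<2$, every $V_r(\varepsilon)$ contains some $V_{r'}(\varepsilon')$. Thus $\alpha(r,s)\le\alpha(r',s)\le r'-1$. Let $r'\downarrow1$. □

Taking $r=s$ gives the table of Sect. 1. The next theorem is not restricted to the classes (SC) and (L).

**Theorem 2** *Assume* (A1)–(A4), *and let $s\ge0$. The mapping $\mathcal G_s^*$ is metrically regular at $(\bar x,(\bar c,\bar b))$ if and only if at least one of the following holds:*

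(a) $m=0$;

(b) $s\ge2$;

(c) *$d=m=1$, $s\ge1$, and* (SC) *holds.*

*In these cases $\mathcal F^*$ is single-valued and Lipschitz continuous near $(\bar c,\bar b)$ in $\mathbb R^n\times C^s$.*

*Proof* In cases (a) and (b), the last assertion follows from Lemma 2 and Proposition 1. In case (c) with $s<2$, it follows from Theorem 1(i), since $\gamma(s)=1$. This proves sufficiency.

Suppose that none of the three conditions holds, so that $m\ge1$ and $s<2$. If $d\ge2$ or $s<m$, then $\gamma(s)<1$, and we apply Proposition 4 with $r=s$ and $p=2$. Otherwise $d=m=1$, $s\ge1$ and (SC) fails. We then apply Proposition 5 with $r\in(s,2)$, for which $p>2$.

In either case, every neighborhood of $(\bar c,\bar b)$ in $\mathbb R^n\times C^s$ contains a sequence of parameters $(c,b)$, with associated points $x'\to\bar x$, such that

$$\operatorname{dist}(x',\mathcal F^*(c,b))=h\to0,\qquad \operatorname{dist}((c,b),\mathcal G_s^*(x'))=o(h).$$

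Hence (2) fails. □

**Example 1** Let $d=1$, $a(t)=(1,t,\dots,t^{n-1})$, $g(t,x)=\langle a(t),x\rangle$ and $\bar x=0$.

(i) Take $f(x)=\frac12\|x\|^2$, $\bar c=(-1,0,\dots,0)$ and $\bar b(t)=t^2$. Then (A1)–(A4) and (SC) hold, with $m=n-1$. For $n=2$, Lipschitz stability holds exactly when $s\ge1$. For $n\ge3$,

$$\alpha(s,s)=\frac{n-1}{2n-2-s}\qquad(0\le s<2).$$

For $n=4$, the exponent increases from $1/2$ towards $3/4$, and then jumps to $1$ at $s=2$.

(ii) Take $n=6$, $f=0$ and $\bar c=-\int_{-1}^1a(t)\,dt$. Let $\bar b$ be the square of the Legendre polynomial of degree three. This is a problem of best one-sided $L^1$ approximation. Gaussian quadrature gives (A2). Condition (A3) holds because a nonzero polynomial of degree at most five cannot have three double zeros. Here $k=m=3$, and

$$\alpha(s,s)=\begin{cases}0,&0\le s\le1,\\ s-1,&1<s\le3/2,\\ 3(s-1)/(2s),&3/2<s<2,\\ 1,&s\ge2.\end{cases}$$

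**Remark 1** The jump at $s=2$ comes from the topology of the neighborhood. Proposition 1 gives $\alpha(2,1)=1$. If $r<2$, $d\ge2$ and $m\ge1$, however, Proposition 4 gives $\alpha(r,s)\le1/2$ for every $s$, however large.

**Remark 2** Assumption (A4) cannot be dropped. In Example 1(i), replace $g$ by $g(t,x)=x_1$. Then (A1)–(A3) still hold, with $m=n-1$. But $x(c,b)$ is the projection of $-c$ onto $\{x\mid x_1\le\min_Tb\}$, which is Lipschitz continuous already for $s=0$.

**Remark 3** For nonlinear programs that violate (SC), Theorem 2 decides metric regularity, and Propositions 4 and 5 bound the Hölder exponent from above. We do not determine its exact value in that case.

## References

1. Benko, M., Rockafellar, R.T.: Variational sufficiency and solution stability in optimization. arXiv:2602.18796 (2026)
2. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
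3. Cánovas, M.J., Hantoute, A., López, M.A., Parra, J.: Lipschitz behavior of convex semi-infinite optimization problems: a variational approach. J. Glob. Optim. **41**, 1–13 (2008)
4. Cánovas, M.J., Hantoute, A., López, M.A., Parra, J.: Lipschitz modulus in convex semi-infinite optimization via d.c. functions. ESAIM Control Optim. Calc. Var. **15**, 763–781 (2009)
5. Cánovas, M.J., Klatte, D., López, M.A., Parra, J.: Metric regularity in convex semi-infinite optimization under canonical perturbations. SIAM J. Optim. **18**, 717–732 (2007)
6. Daniel, J.W.: The continuity of metric projections as functions of the data. J. Approx. Theory **12**, 234–239 (1974)
7. Gfrerer, H., Klatte, D.: Lipschitz and Hölder stability of optimization problems and generalized equations. Math. Program. **158**, 35–75 (2016)
8. Glaeser, G.: Racine carrée d'une fonction différentiable. Ann. Inst. Fourier **13**, 203–210 (1963)
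9. Hettich, R., Jongen, H.Th.: Semi-infinite programming: conditions of optimality and applications. In: Optimization Techniques, Part 2, pp. 1–11. Springer, Berlin (1978)
10. Hörmander, L.: The boundary problems of physical geodesy. Arch. Ration. Mech. Anal. **62**, 1–52 (1976)
11. Klatte, D.: Stability of stationary solutions in semi-infinite optimization via the reduction approach. In: Advances in Optimization, pp. 155–170. Springer, Berlin (1992)
12. Klatte, D., Kummer, B.: Nonsmooth Equations in Optimization. Kluwer, Dordrecht (2002)
13. Kruger, A.Y., López, M.A., Yang, X., Zhu, J.: Hölder error bounds and Hölder calmness with applications to convex semi-infinite optimization. Set-Valued Var. Anal. **27**, 995–1023 (2019)
14. Mairhuber, J.C.: On Haar's theorem concerning Chebychev approximation problems having unique solutions. Proc. Amer. Math. Soc. **7**, 609–615 (1956)
15. Nürnberger, G.: Unicity in semi-infinite optimization. In: Parametric Optimization and Approximation, pp. 231–247. Birkhäuser, Basel (1985)
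16. Robinson, S.M.: Generalized equations and their solutions, Part II: applications to nonlinear programming. Math. Program. Study **19**, 200–221 (1982)
17. Shapiro, A.: On Lipschitzian stability of optimal solutions of parametrized semi-infinite programs. Math. Oper. Res. **19**, 743–752 (1994)
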